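# The Sharp Phase Transition from Clean Training to Adversarial Training in Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial training with a weak attack is expected to follow the trajectory of clean training. For isotropic Gaussian linear regression, Xing, Song and Cheng (2022) place the end of this behavior at attack strength $\sqrt{d/n}$, up to logarithmic factors and under early stopping. We determine the order of the largest distance between the two trajectories, over all iterations, for every dimension and attack strength. The critical strength is
$$\epsilon^*=\sqrt{\frac dn}\cdot\frac{|n-d|+1}{n+d},$$
with no logarithmic loss. The second factor corrects the earlier threshold when $d/n\to1$. For Gaussian designs with arbitrary covariance, we give a necessary and sufficient condition for the trajectories to stay together. It involves only clean least squares quantities.

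## 1 Introduction

Adversarial training replaces each sample by its worst perturbation before every gradient step. Many analyses treat it as a small modification of clean training, so it is important to know for which attack strengths $\epsilon$ this view is valid.

Xing, Song and Cheng (2022) formulated the question as a phase transition. Their main theorem concerns $\mathcal L_2$ attacks on linear regression with $n$ isotropic Gaussian samples in dimension $d$. It states that when $\epsilon\ll\sqrt{d/n}$, the distance between the two trajectories is negligible relative to the standard error of least squares, and that the trajectories separate when $\epsilon\gg\sqrt{d/n}$.

That theorem leaves several gaps. The symbols $\ll$ and $\gg$ hide a factor larger than every power of $\log n$, and the size of the distance is not determined. The comparison ends at a chosen stopping time, and the dimensions $|n-d|\le1$ are excluded. The covariance must be the identity. This paper addresses all of these points.

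**Contributions**

- For well-conditioned covariance, we prove matching upper and lower bounds on the distance over all iterations, for every $d$ and $\epsilon$ (Theorem 1). The learning rate need not vanish. At $d=n$ the critical strength is of order $1/n$, whereas $\sqrt{d/n}=1$.
- For arbitrary covariance, we find the critical strength at any time at which clean training is still making progress (Theorem 2). It can be read from one clean run.
- For arbitrary covariance and unlimited training time, the relative distance vanishes if and only if one explicit ridge estimator is close to least squares (Theorem 3).
- For $d\le n$ and a signal with random direction, we find the threshold for every $\mathcal L_p$ attack with $2<p\le\infty$ (Proposition 1).

The main difficulty is the lower bound. The attack both speeds up the fitting of residuals and shrinks the parameter. These effects can cancel at a given time, and we show that they cannot cancel along a whole trajectory.

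## 2 Other Related Works

**Clean Training** The growth of the least squares variance near $d=n$ is part of double descent (Hastie et al., 2022). Ali et al. (2019) compare early stopping with ridge regression. Our deterministic upper bound has the form of the least squares perturbation bound of Wedin (1973), but it covers all iterates and perturbations that change at every step.

**Adversarial Training** Most precise results concern minimizers. Javanmard et al. (2020) compute their limiting risks when $d/n$ converges. The population minimizer has ridge form (Javanmard et al., 2020; Xing, Zhang and Cheng, 2021). Ribeiro et al. (2023) determine exactly when the empirical minimizer is zero or is the minimum-norm interpolator, and Stefansson et al. (2026) obtain related results for distributionally robust regression. The view of an attack as a perturbation of the design matrix comes from robust regression (El Ghaoui and Lebret, 1997; Ribeiro et al., 2023).

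For trajectories, Xing, Song and Cheng (2021) compare a smoothed adversarial training with clean training when $d\gg n$, up to a stopping time. Sabelli (2026) derives deterministic equivalents for streaming adversarial SGD with general covariance, and relates it to SGD with an adaptive learning rate and ridge penalty. There each step uses a fresh sample. We are not aware of earlier matching bounds, or of a necessary and sufficient condition, for repeated training on one sample.

## 3 Adversarial Training

We observe $n$ independent pairs with $x_i\sim N(0,\Sigma)$ in $\mathbb R^d$ and $y_i=\theta_0^\top x_i+\varepsilon_i$, where $\varepsilon_i\sim N(0,\sigma^2)$ is independent of $x_i$. Let $A$ have rows $x_i^\top/\sqrt n$, let $b=(y_i/\sqrt n)_{i\le n}$, and put $m(w)=\|w\|_1/\sqrt n$ for $w\in\mathbb R^n$. Unmarked norms are Euclidean or operator norms. The $\mathcal L_2$ adversarial training loss has the known form
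$$\widehat R(\theta,\epsilon)=\frac1n\sum_{i=1}^n\max_{\|a\|\le\epsilon}\big(y_i-\theta^\top(x_i+a)\big)^2=\|b-A\theta\|^2+2\epsilon\|\theta\|\,m(b-A\theta)+\epsilon^2\|\theta\|^2 .$$

The attack at $\theta$ adds $\Delta=-\epsilon zu^\top$ to $A$, where $z=\operatorname{sgn}(b-A\theta)/\sqrt n$ and $u=\theta/\|\theta\|$. We take $\operatorname{sgn}0=1$, and $u=0$ at $\theta=0$. Starting from $\theta^{(0)}=0$, adversarial training iterates
$$\theta^{(k+1)}=\theta^{(k)}+\eta(A+\Delta_k)^\top\big(b-(A+\Delta_k)\theta^{(k)}\big),\tag{1}$$
where $\Delta_k$ is the attack at $\theta^{(k)}$. This is subgradient descent on the convex function $\widehat R/2$. Writing $\theta^{(k)}(\epsilon)$ for the iterates, we study
$$D_T=\max_{k\le T}\|\theta^{(k)}(\epsilon)-\theta^{(k)}(0)\|,\qquad D_\infty=\sup_TD_T .$$

Clean training converges to $\widehat\theta=A^+b$. Its whole trajectory is determined by $\eta$ and the Gram data $\mathcal G=(A^\top A,A^\top b,\|b\|)$. We allow $\eta$ and $T$ to depend on $\mathcal G$.

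Limits are taken as $n\to\infty$. We write $F\lesssim_PF'$ if $F/F'$ is bounded in probability, and $F\asymp_PF'$ if this holds in both directions.

## 4 Phase Transition in Linear Models

**Simple Linear Regression** Put
$$g=|n-d|+1,\qquad S=\sqrt{\frac{\min(n,d)}{g}},\qquad \epsilon^*=\sqrt{\frac dn}\cdot\frac g{n+d}.$$

**Theorem 1.** *Assume that $\sigma$, $\|\theta_0\|$ and the eigenvalues of $\Sigma$ lie in $[1/M,M]$. There is $\eta_0=\eta_0(M)>0$ such that, for all sequences $d\ge1$ and $\epsilon>0$ and all $0<\eta\le\eta_0/(\|A\|+\epsilon)^2$,*
$$\frac{D_\infty}{S}\asymp_P\min\Big\{\frac{\epsilon}{\epsilon^*},\ \sqrt{1+\frac nd}\Big\}.$$
*In particular, $D_\infty/S\to0$ in probability if and only if $\epsilon/\epsilon^*\to0$. When $|n-d|\ge2$, $S$ has the order of $\|Std(\widehat\theta)\|_F=(\operatorname{tr}\operatorname{Var}\widehat\theta)^{1/2}$.*

All proofs are in the appendix. The normalization in Theorem 1 is that of Xing, Song and Cheng (2022), extended to the three dimensions at which the variance is infinite.

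**Remark 1.** *The factor $g/(n+d)$ cannot be omitted. Take $\Sigma=I_d$, $d=n-\lceil\sqrt n\rceil$ and $\epsilon=n^{-1/8}$, which is a small attack in the sense of the earlier theorem. Comparison with $\theta=0$ shows that every adversarial minimizer has norm at most $\|b\|/\epsilon\lesssim_Pn^{1/8}$. However, $\|\widehat\theta\|\asymp_PS\asymp n^{1/4}$. So the small-attack part of that theorem fails as stated. Its proof takes the variance to be of order one whenever $d\asymp n$, which requires $d/n$ to stay away from 1.*

**Remark 2.** *The lower bound cannot be obtained by comparing minimizers. For $d>n$ and small $\epsilon$, the vector $\widehat\theta$ also minimizes the adversarial loss (Ribeiro et al., 2023). The trajectories still differ by an amount linear in $\epsilon$.*

**General Covariance** Without conditions on $\Sigma$, the threshold is not a function of $n$ and $d$. It can instead be expressed through the clean run. We first consider a time at which the clean step is still comparable to the average displacement per step.

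**Theorem 2.** *For each $\kappa\in(0,1]$ there are positive $c,C,\eta_0,n_0$, depending only on $\kappa$, such that the following holds for all $d,\Sigma,\theta_0,\sigma$, all $\epsilon>0$ and all $n\ge n_0$. Suppose that $\eta\le\eta_0/(\|A\|+\epsilon)^2$, $T\ge2$ and*
$$T\,\|\theta^{(T+1)}(0)-\theta^{(T)}(0)\|\ge\kappa\|\theta^{(T)}(0)\|>0.\tag{2}$$
*Then, with conditional probability at least $1-1/n$ given $\mathcal G$,*
$$c\min\Big\{1,\frac\epsilon{\epsilon_T^*}\Big\}\le\frac{D_T}{\|\theta^{(T)}(0)\|}\le C\frac\epsilon{\epsilon^*_T},\qquad\text{where}\quad \epsilon_T^*=\frac{\|\theta^{(T)}(0)\|}{\eta T\sqrt{\widehat R(\theta^{(T)}(0),0)}}.$$

For unlimited training time, no condition like (2) is needed. Define
$$\lambda=\epsilon^2+\epsilon\,\frac{\sqrt{\widehat R(\widehat\theta,0)}}{\|\widehat\theta\|},\qquad\widehat\theta_\lambda=(A^\top A+\lambda I)^{-1}A^\top b .$$

**Theorem 3.** *Let $d,\Sigma,\theta_0,\sigma$ and $\epsilon>0$ depend arbitrarily on $n$, with $\widehat\theta\ne0$ almost surely. Assume that $\eta(\|A\|^2+\lambda)\to0$ in probability. Then, with both limits in probability,*
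$$\frac{D_\infty}{\|\widehat\theta\|}\to0\quad\Longleftrightarrow\quad\frac{\|\widehat\theta_\lambda-\widehat\theta\|}{\|\widehat\theta\|}\to0 .$$

Thus one ridge fit decides whether the entire nonsmooth trajectory follows the clean one. For decaying spectra, the resulting threshold can be far below both $\sqrt{d/n}$ and $\sqrt{\operatorname{tr}\Sigma/n}$.

**Corollary 1.** *In Theorem 3, let $\Sigma$ have eigenvalues $j^{-\alpha}$, $1\le j\le d$, for a fixed $\alpha>1$. Let $d\ge2n$, $\sigma\asymp1$ and $\theta_0^\top\Sigma\theta_0=O(1)$. Then $D_\infty/\|\widehat\theta\|\to0$ in probability if and only if $\epsilon n^{\alpha/2}\to0$.*

**Other Attack Norms** The same method covers $\mathcal L_\infty$ attacks, which are common in experiments.

**Proposition 1.** *In the model of Theorem 1, let $\Sigma=I_d$, $d\le n$ and $d\to\infty$, and draw the direction of $\theta_0$ uniformly and independently. Use an $\mathcal L_p$ attack with $2<p\le\infty$, and put $\tilde\epsilon=\epsilon d^{1/2-1/p}$. Let $\eta\le\eta_0(M)/(\|A\|+\tilde\epsilon)^2$ depend on the data only through $\|A\|$. Then $D_\infty/S\to0$ in probability if and only if $\tilde\epsilon/\epsilon^*\to0$.*

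In this setting the critical $\mathcal L_\infty$ strength has order $(n-d+1)/n^{3/2}$.

## 5 Conclusion

For well-conditioned Gaussian linear regression, the distance between adversarial and clean training is now known up to constants in every regime. For arbitrary covariance, a ridge criterion decides whether the relative distance vanishes.

Some questions remain open. Our lower bound uses compactness, so its constants are not explicit. Theorem 3 measures distance relative to $\|\widehat\theta\|$, and a version relative to the standard error would be finer when $d\ll n$. The upper bounds in Lemma 2 hold for every data set, but the lower bounds rely on rotation invariance.

## A Proofs

Section A.1 collects common tools. Theorem 2 is proved from these alone and is used in the other proofs.

### A.1 Preliminaries

We may assume $\eta(\|A\|+\epsilon)^2\le1/4$. Write
$$\phi_k=\theta^{(k)}(0),\quad\psi_k=\theta^{(k)}(\epsilon),\quad\delta_k=\psi_k-\phi_k,\quad r_k=b-A\phi_k,\quad\hat r=b-A\widehat\theta,\quad\rho=\|\hat r\|.$$
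Let $s$ be the smallest nonzero singular value of $A$. Let $P_K$ project onto the eigenvectors of $A^\top A$ with eigenvalues in $(0,K]$. Under $\mathcal L_2$ attacks, all iterates lie in the row space of $A$.

The rows of $(A,b)$ are i.i.d. centered Gaussian vectors. Hence, given $\mathcal G$, we may write $(A,b)=(UA_0,Ub_0)$ with $(A_0,b_0)$ fixed and $U$ Haar distributed on $O(n)$. We use the following standard facts.

**(F1)** An $N\times l$ standard Gaussian matrix with $N\ge l$ has norm $O_P(\sqrt N)$. Its least singular value is at most $a(\sqrt N-\sqrt{l-1})$ with probability at most $(Ca)^{N-l+1}+e^{-cN}$ (Rudelson and Vershynin, 2009).

**(F2)** The $j$th smallest singular value of an $l\times l$ standard Gaussian matrix lies in $[cj/\sqrt l,Cj/\sqrt l]$ with probability at least $1-Ce^{-cj}$ (Szarek, 1991; see also Wei, 2016, Corollary 1.11).

**(F3)** If $F$ is 1-Lipschitz on $SO(n)$ in Frobenius norm, then $\mathbb P(|F-\mathbb EF|\ge a)\le2e^{-cna^2}$ (Meckes, 2019, Chapter 5). Our functions are unchanged by negating a row of $U$, so the bound holds on $O(n)$ too. In particular, since $\mathbb E\,m(Uw)\ge\sqrt{2/\pi}\|w\|$, we have $m(Uw)\ge\|w\|/2$ outside probability $2e^{-cn}$.

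**(F4)** Let $b_1,b_2,\dots$ be the coordinates of $b$ along the left singular vectors, in increasing order of the nonzero singular values. Given $A$, they are independent Gaussians of variance $\sigma^2/n$. If $\sigma>0$, bounding their density by its maximum gives, for every index set $I$,
$$\mathbb P\Big(\sum_{i\in I}b_i^2\le a|I|\sigma^2/n\ \Big|\ A\Big)\le(ea)^{|I|/2}.$$

**Lemma 1.** *Let $1\le k\le j\le\infty$, with $k$ finite. In an eigenbasis of $A^\top A$, each coordinate of $\phi_k$ is that of $\phi_j$ times a factor in $[k/j,1]$. Moreover, $\|r_j\|\le\|r_k\|$ and*
$$\|A^\top r_k\|\le\frac{\|\phi_k\|}{\eta k},\qquad\|r_k-r_j\|^2\le\frac{\|\phi_k\|\,\|\phi_j-\phi_k\|}{\eta k}\le\frac{\|\phi_j\|^2}{\eta k}.$$

*Proof.* At eigenvalue $x$, put $q=1-\eta x$. The coordinates of $\phi_k$ and $A^\top r_k$ are those of $\widehat\theta$ times $1-q^k$ and $xq^k$. The function $k\mapsto1-q^k$ is increasing, concave and at least $\eta kxq^k$. This gives the claims on $\phi_k$ and $A^\top r_k$.

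Since $r_k=(I-\eta AA^\top)^kb$, the norms $\|r_k\|$ decrease and $\langle r_j,r_k-r_j\rangle\ge0$. Thus $\|r_k-r_j\|^2\le\langle r_k,r_k-r_j\rangle=\langle A^\top r_k,\phi_j-\phi_k\rangle$. ∎

**Lemma 2.** *For every data set,*

*(a) $D_T\le\epsilon\big(\eta T\|r_T\|+3\sqrt{\eta T}\|\phi_T\|\big)$;*

*(b) $D_\infty\le20\min\{1,\epsilon/s\}\big(\|\widehat\theta\|+\rho/s\big)$.*

*Proof.* Put $A_k'=A+\Delta_k$, and note that $\|\Delta_k\|\le\epsilon$ and $\Delta_0=0$. By (1), $\delta_k=\delta_k'+\delta_k''$, where both parts start at zero and
$$\delta'_{k+1}=(I-\eta A_k'^\top A_k')\delta_k'+\eta\Delta_k^\top r_k,\qquad\delta''_{k+1}=\delta_k''-\eta A_k'^\top(A_k'\delta_k''+\Delta_k\phi_k).$$
Expanding the square and using $\eta\|A'_k\|^2\le1$ gives
$$\|\delta''_{k+1}\|^2\le\|\delta_k''\|^2-\eta\|A_k'\delta_k''\|^2+\eta\epsilon^2\|\phi_k\|^2.\tag{3}$$
For $k\le T$ we get $\|\delta''_k\|\le\epsilon\sqrt{\eta T}\|\phi_T\|$ and $\|\delta_k'\|\le\eta\epsilon\sum_{j=1}^{T-1}\|r_j\|$. Lemma 1 gives $\|r_j\|\le\|r_T\|+\|\phi_T\|/\sqrt{\eta j}$, which proves (a).

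For (b), first let $\epsilon\le s/2$ and $a=s^2/4$. Both parts of $\delta_k$ stay in the row space, on which $\|A'_kv\|^2\ge a\|v\|^2$. So (3) gives $\|\delta_k''\|\le\epsilon\|\widehat\theta\|/\sqrt a$. Also
$$\|\delta_k'\|\le\eta\epsilon\sum_{j=1}^{k-1}(1-\eta a)^{k-1-j}\Big(\rho+\frac{\|\widehat\theta\|}{\sqrt{\eta j}}\Big)\le\frac{\epsilon\rho}a+\frac{3\epsilon\|\widehat\theta\|}{\sqrt a},$$
where we split the sum at $\eta j=1/a$. This proves (b) in this case.

Now let $\epsilon>s/2$ and $B=\rho+\epsilon\|\widehat\theta\|$. The vector $w_k=b-A_k'\psi_k$ satisfies $\|w_k\|\ge\epsilon\|\psi_k\|$, while $\|b-A_k'\widehat\theta\|\le B$. Expanding (1) gives
$$\|\psi_{k+1}-\widehat\theta\|^2\le\|\psi_k-\widehat\theta\|^2+\eta\|w_k\|(2B-\|w_k\|).$$
The last term is always at most $\eta B^2\le B^2/\epsilon^2$. It is nonpositive when $\|\psi_k-\widehat\theta\|\ge3B/\epsilon$. By induction $\|\psi_k-\widehat\theta\|\le4B/\epsilon$, so $D_\infty\le5B/\epsilon\le10(\|\widehat\theta\|+\rho/s)$. ∎

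For the lower bounds we average over a window of steps $k\le j<k'$, of duration $h=\eta(k'-k)$. A bar denotes this average. Let $z_j,u_j$ define the attack at $\psi_j$, and put
$$\xi_j=A\delta_j,\qquad\tau_j=\epsilon\|\psi_j\|,\qquad\mu_j=m(r_j-\xi_j)+\tau_j,\qquad Q^2=\overline{\|\xi_j\|^2}.$$
By (1), $\delta_{j+1}-\delta_j=\eta[A^\top(\tau_jz_j-\xi_j)-\epsilon\mu_ju_j]$. Suppose $\|\delta_j\|\le D$ for $j\le k'$. Summing the increments of $\delta_j$ and of $\|\delta_j\|^2$ gives
$$\big\|A^\top(\overline{\tau_jz_j}-\bar\xi)-\epsilon\,\overline{\mu_ju_j}\big\|\le2D/h,\tag{4}$$
$$Q^2\le\overline{\tau_j\langle z_j,\xi_j\rangle}+\frac{D^2}{2h}+\epsilon D\bar\mu+\eta\|A\|^2\,\overline{\|\tau_jz_j-\xi_j\|^2}+\eta\epsilon^2\,\overline{\mu_j^2}.\tag{5}$$

Finally, the substitution $(A,\epsilon,\eta,b)\mapsto(aA,a\epsilon,\eta/a^2,a'b)$ multiplies all iterates by $a'/a$. We use it to normalize.

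### A.2 Theorem 1

Put $B_*=\sqrt{n/g}$ and $s_*=g/\sqrt{n(n+d)}$. Since $B_*/S\asymp\sqrt{1+n/d}$ and $Ss_*/B_*\asymp\epsilon^*$, the main claim is equivalent to
$$D_\infty\asymp_PB_*\min\{1,\epsilon/s_*\}.\tag{6}$$
Constants in this section depend on $M$. Write $A=Z\Sigma^{1/2}/\sqrt n$ with $Z$ standard Gaussian. The singular values of $A$ and $Z/\sqrt n$ agree within a factor $\sqrt M$.

**Scale of least squares.** For $\Sigma=I_d$, the inverse Wishart law shows that $\|A^+(b-A\theta_0)\|^2$ is distributed as $\sigma^2\chi^2_{\min(n,d)}/\chi^2_g$, with independent numerator and denominator. By the comparison of singular values, for general $\Sigma$ this quantity is $\asymp_PS^2$, and its mean is $\asymp S^2$ when $g\ge3$.

The signal part $A^+A\theta_0$ is deterministic for $d\le n$. For $d>n$,
$$\mathbb E\|A^+A\theta_0\|^2\le M\,\mathbb E\|Z^+Z\Sigma^{1/2}\theta_0\|^2\le Cn/d\le CS^2.$$
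This proves the statement on $Std(\widehat\theta)$, and also $\|\widehat\theta\|\lesssim_PB_*$.

**Upper bound.** By (F1), $1/s\lesssim_P1/s_*$. We have $\rho=0$ for $d\ge n$, and $\rho^2\sim\sigma^2\chi^2_{n-d}/n$ otherwise. Hence $\rho/s\lesssim_PB_*$, and Lemma 2(b) gives the upper bound in (6).

For the lower bound, passing to subsequences leaves two cases.

**Case 1: $g/(n+d)$ is bounded below.** Here $s_*\asymp1/B_*\asymp\sqrt{1+d/n}$. Take $T=\lfloor1/(2\eta\|A\|^2)\rfloor\ge2$. Then $(1-\eta x)^k\ge1/2$ for all $k\le T$ and all eigenvalues $x$. It follows that (2) holds with $\kappa=1/2$, that $\|\phi_T\|\ge\eta T\|A^\top b\|/2$, and that $\|r_T\|\ge\|b\|/2$. Theorem 2 gives, with probability tending to one,
$$D_\infty\ge c\|A\|^{-2}\min\{\|A^\top b\|,\epsilon\|b\|\}.$$

Now $\|A\|\lesssim_Ps_*$ and $\|b\|\asymp_P1$. Also $s_*\lesssim_P\|A^\top b\|$. For $d\le2n$ this follows from $\langle A^\top b,\theta_0\rangle=\theta_0^\top\Sigma\theta_0+o_P(1)$, and for $d>2n$ from $\|A^\top b\|\ge s\|b\|$. This proves (6).

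**Case 2: $g=o(n)$.** Fix a large integer $J_0$ and put $J=J_0g$. The constants below do not depend on $J_0$.

Apply (F2) to a maximal square submatrix of $Z$, at all indices $j\ge J$. Restoring the other $g-1$ rows or columns adds a positive semidefinite matrix of rank at most $g-1$ to the smaller Gram matrix. By interlacing, outside probability $Ce^{-cJ}$, the increasing nonzero singular values of $A$ satisfy
$$s_j\ge cj/n\quad(j\ge J),\qquad s_j\le CJ/n\quad(j\le2J).$$

Take $T=\lceil n^2/(\eta J^2)\rceil$, so that $\eta T\asymp(n/J)^2$. For standard Gaussian noise coordinates $\gamma_j$, independent given $A$,
$$\|\phi_T\|^2\le2\|\theta_0\|^2+\frac{2\sigma^2}n\sum_j\gamma_j^2\min\{\eta T,s_j^{-2}\}\le C+Cn\sum_j\frac{\gamma_j^2}{\max(j,J)^2}.$$
The last sum has mean at most $2/J$ and variance $O(J^{-3})$. So $\|\phi_T\|^2\le Cn/J$ outside probability $C/J$.

By (F4), $\sum_{J<j\le2J}b_j^2\ge cJ/n$ outside probability $2^{-J}$. On these indices, $(1-\eta s_j^2)^T$ is bounded away from 0 and 1. Therefore
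$$\|r_T\|\ge c\sqrt{J/n},\qquad\|\phi_T\|\ge c\sqrt{n/J},\qquad\eta T\|A^\top r_T\|\ge c\sqrt{n/J}.$$
Thus (2) holds with $\kappa=\kappa(M)$. By Theorem 2, with probability at least $1-C/J_0-o(1)$,
$$D_\infty\ge c\sqrt{n/J}\,\min\{1,\epsilon n/J\}\ge cJ_0^{-3/2}B_*\min\{1,\epsilon/s_*\}.$$
Since $J_0$ is arbitrary, (6) follows. ∎

### A.3 Theorem 2

Normalize so that $\eta T=1$ and $\|\phi_T\|=1$, and put $\beta=\|r_T\|$. Then $\epsilon/\epsilon_T^*=\epsilon\beta$, and (2) reads $\|A^\top r_T\|\ge\kappa$.

At eigenvalue $x$, the coordinate of $A^\top r_T$ is that of $\phi_T$ times a factor in $[0,x/(e^x-1)]\subset[0,1]$. Choose $K_0$ with $K_0/(e^{K_0}-1)\le\kappa/2$. Then $\|P_{K_0}A^\top r_T\|\ge\kappa/2$, so
$$\|P_{K_0}\phi_T\|\ge\kappa/2,\qquad\beta\ge\kappa/(2\sqrt{K_0}).\tag{7}$$
Lemma 2(a) now gives the upper bound $D_T\le\epsilon(\beta+3)\le C\epsilon\beta$.

Suppose that no constants make the lower bound true. Then there is a sequence of instances with fixed Gram data, $n\to\infty$ and $\omega\to0$, such that $\eta(\|A\|+\epsilon)^2\le\omega$ and the event
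$$D:=D_T\le\omega\min\{1,\epsilon\beta\}\tag{8}$$
has probability greater than $1/n$. Each concentration event used below fails with probability $o(1/n)$. We may therefore choose outcomes satisfying (8) together with any fixed finite number of these events. After passing to a subsequence, there are two cases.

**Case 1: $\beta+\epsilon\to\infty$.** Use the window $\lceil T/2\rceil\le j<T$. Then $h\ge1/3$. By Lemma 1 and (8), $\epsilon/3\le\tau_j\le2\epsilon$ and $\|r_j-r_T\|\le2$.

If $\epsilon\to\infty$, we use $\bar\mu\ge\epsilon/3$. Otherwise we may assume that $\epsilon$ is bounded and $\beta\to\infty$. Then (5) gives $Q=o(\beta)$, and (F3) gives $\bar\mu\ge m(r_T)-2-Q\ge\beta/3$. In both situations, $\bar\mu\to\infty$ and $D=o(\epsilon\bar\mu)$.

Let $v=P_{K_0}\phi_T$. Lemma 1 gives $\langle\phi_j,v\rangle\ge\|v\|^2/2$, so $\langle u_j,v\rangle\ge\kappa^2/10$ by (7). Testing (4) against $v$ yields
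$$\frac{\kappa^2}{10}\,\epsilon\bar\mu\le2\epsilon\sqrt{K_0}+(K_0+6)D=o(\epsilon\bar\mu),$$
a contradiction.

**Case 2: $\beta$ and $\epsilon$ are bounded.** Now $D=O(\omega\epsilon)$. Also $\eta=O(\omega)$, because $\kappa\le\|A\|\beta$.

Consider the probability measure that gives each eigenvalue the squared norm of the corresponding component of $\phi_T$. Along a subsequence it converges weakly to a measure $\nu$ on the compact space $[0,\infty]$, and $\beta\to\beta_1>0$. By (7), $\nu([0,K_0])>0$. We show that no such $\nu$ is consistent with (8).

Fix $t\in(0,1)$ and $K<\infty$. Use the window given by $k=\lceil tT\rceil$ and $k'=k+\lceil\sqrt\omega\,T\rceil$, so that $h\sim\sqrt\omega$. Write $\phi=\phi_k$, $r=r_k$ and $\tau=\epsilon\|\phi\|$. By Lemma 1, $t\le\|\phi\|\le1$ and $\beta\le\|r\|\le\beta+t^{-1/2}$. Uniformly on the window,
$$\psi_j=\phi+o(1),\qquad r_j=r+o(1),\qquad\tau_j=(1+o(1))\tau .$$

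*Step 1: energy.* The last four terms of (5) are $o(\tau^2+Q^2)$. Hence
$$Q\le(1+o(1))\tau,\qquad Q^2\le\tau\,\overline{\langle z_j,\xi_j\rangle}+o(\tau^2).\tag{9}$$
By (F3), $m(r)\ge\|r\|/2$. Since $\bar\mu\ge m(r)-Q+\tau-o(1)$, we obtain
$$\|r\|/2-o(1)\le\bar\mu\le\|r\|+2\tau+o(1).\tag{10}$$

*Step 2: the average sign vector is an approximate subgradient.* Although $\delta_j$ is small, $\xi_j$ need not be small in directions with large singular values. We minimize over these directions. Let $V$ be the span of the left singular vectors with singular values above $\omega^{-1/2}$, and let $\Pi$ project onto $V$. Define the 1-Lipschitz function
$$G(w)=\min_{\zeta\in V}\Big\{m(w+\zeta)+\frac{\|\zeta\|^2}{2\tau}\Big\}.$$

By (4), $\|A^\top(\overline{\tau_jz_j}-\bar\xi)\|=O(\tau)$. Therefore $\|\Pi(\overline{\tau_jz_j}-\bar\xi)\|=o(\tau)$, and so $\tau\|\Pi\bar z\|\le Q+o(\tau)$. As $m(\cdot)\ge\langle\bar z,\cdot\rangle$, we have, uniformly in $w$,
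$$G(w)\ge\langle\bar z,w\rangle-\frac\tau2\|\Pi\bar z\|^2\ge\langle\bar z,w\rangle-\frac{Q^2}{2\tau}-o(1).$$

Next, $\|(I-\Pi)\xi_j\|\le\omega^{-1/2}D=o(1)$ and $m(r_j-\xi_j)=\langle z_j,r_j-\xi_j\rangle$. Take $\zeta=-\Pi\xi_j$ in the definition of $G(r)$, average over $j$, and use (9):
$$G(r)\le\langle\bar z,r\rangle-\overline{\langle z_j,\xi_j\rangle}+\frac{Q^2}{2\tau}+o(1)\le\langle\bar z,r\rangle-\frac{Q^2}{2\tau}+o(1).$$
Subtracting gives, uniformly in $w$,
$$\langle\bar z,w-r\rangle\le G(w)-G(r)+o(1).\tag{11}$$
At $w=0$, distinguishing whether $\|\zeta\|\le m(r)/2$ in $G(r)$, this yields
$$\langle\bar z,r\rangle\ge\min\Big\{\frac{m(r)}2,\frac{m(r)^2}{8\tau}\Big\}-o(1).\tag{12}$$

*Step 3: $G$ is nearly radial.* This step follows the concentration and net argument of Milman (1971). Put $r^\circ=(I-\Pi)r$. Then $\|r-r^\circ\|\le\sqrt\omega\|A^\top r\|=o(1)$. Define
$$W=\operatorname{span}(P_K\phi,P_KA^\top r),\qquad E=\mathbb Rr^\circ+AW.$$
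The space $E$ has dimension at most 3, and it is orthogonal to $V$ once $\omega<1/K$. Both spaces are images under $U$ of fixed spaces $E_0$ and $V_0$.

For $w_0\perp V_0$, the mean of $G(Uw_0)$ is a 1-Lipschitz function of $\|w_0\|$ alone. Indeed, two such vectors of equal length are related by an orthogonal map fixing $V_0$ pointwise, and Haar measure is invariant under that map.

The minimizer defining $G$ has $\|\zeta\|\le2\tau$. So $G(Uw_0)$ is $(\|w_0\|+2\tau)$-Lipschitz in $U$. Apply (F3) with $a=n^{-1/4}$ on an $n^{-1/4}$-net of the ball of radius $\|r\|+1$ in $E_0$. Outside probability $o(1/n)$, $G$ is within $o(1)$ of a radial 1-Lipschitz function on the corresponding ball of $E$.

For a unit vector $e\in E$ orthogonal to $r^\circ$ and $0<a\le1$, inequality (11) at $w=r^\circ\pm ae$ now gives
$$a|\langle\bar z,e\rangle|\le\frac{a^2}{2\|r^\circ\|}+o(1).$$
Since $a$ is arbitrary, $\langle\bar z,e\rangle=o(1)$ uniformly in $e$. Hence, for unit $v\in W$,
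$$\langle\bar z,Av\rangle=\frac{\langle\bar z,r\rangle}{\|r\|^2}\langle A^\top r,v\rangle+o(1).$$

Testing (4) against $v$ and dividing by $\epsilon$ gives
$$\|\phi\|\langle\bar z,Av\rangle-\bar\mu\,\frac{\langle\phi,v\rangle}{\|\phi\|}=o(1).\tag{13}$$
Combining the last two displays,
$$\big\|P_K\big(\gamma\|\phi\|^2A^\top r-\|r\|^2\phi\big)\big\|\to0,\qquad\gamma=\langle\bar z,r\rangle/\bar\mu.\tag{14}$$
By (10), (12), $\|r\|\ge\beta$ and $\tau\le\epsilon$, all limit points of $\gamma$ lie in an interval $[c,C]\subset(0,\infty)$ that does not depend on $t$ or $K$.

*Step 4: the balance (14) cannot hold at all times.* On the spectrum $\eta x\le\omega$, and $\eta k\to t$. So the coordinate ratios of $\phi$ to $\phi_T$, and of $A^\top r$ to $\phi$, converge uniformly to
$$\frac{1-e^{-tx}}{1-e^{-x}}\qquad\text{and}\qquad\frac{x}{e^{tx}-1}.$$
Here and below, functions of $x$ are extended continuously to $[0,\infty]$. In the same way,
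$$\|\phi\|^2\to\Theta_t:=\int\Big(\frac{1-e^{-tx}}{1-e^{-x}}\Big)^2d\nu,\qquad\|r\|^2\to\beta_t^2:=\beta_1^2+\int\frac{x(e^{-2tx}-e^{-2x})}{(1-e^{-x})^2}\,d\nu .$$
By (14), for each $t$ and $K$ there is $\gamma\in[c,C]$ such that
$$\gamma\,\Theta_t\,\frac{x}{e^{tx}-1}=\beta_t^2\qquad\text{for all }x\in\operatorname{supp}\nu\cap[0,K).\tag{15}$$

The left side is strictly decreasing in $x$, and $K$ is arbitrary. So the restriction of $\nu$ to $[0,\infty)$ is a single atom. Consequently $\beta_t$ stays between positive constants as $t\downarrow0$, and (15) forces $\Theta_t\asymp t$. But for such a measure $\Theta_t=\nu(\{\infty\})+O(t^2)$. This is a contradiction whether or not $\nu(\{\infty\})$ is zero. ∎

### A.4 Theorem 3 and Corollary 1

Normalize so that $\|\widehat\theta\|=\lambda=1$. Then $\epsilon^2+\epsilon\rho=1$. Write
$$\Gamma=\|\widehat\theta_\lambda-\widehat\theta\|=\|(I+A^\top A)^{-1}\widehat\theta\|.$$

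**Necessity.** Suppose that $D_\infty\to0$ in probability but $\Gamma$ does not. Along a subsequence we can choose $\omega\to0$ and Gram data such that $\Gamma\ge c$, $\eta(\|A\|^2+1)\le\omega$, and $D_\infty\le\omega$ with conditional probability at least $1/2$. We may assume that the spectral measure of $\widehat\theta$, defined as for $\phi_T$ above, converges to $\nu$ on $[0,\infty]$. Since $\Gamma\ge c$, we have $\nu([0,\infty))>0$.

Suppose $\nu((0,\infty))>0$, and take $T=\lceil1/\eta\rceil$. Then $\|A^\top r_T\|$, $\|\phi_T\|$ and $\|r_T\|^2-\rho^2$ are bounded below, and $\|\phi_T\|\le1$. So (2) holds with a fixed $\kappa$, and $\epsilon/\epsilon_T^*\ge c\epsilon(\rho+1)\ge c$. Theorem 2 contradicts $D_\infty\le\omega$.

Otherwise $\nu(\{0\})>0$. Choose outcomes with $D_\infty\le\omega$ and $m(\hat r)\ge\rho/2$. Take a window with $h\ge1$, so late that $\|\phi_j-\widehat\theta\|+\|r_j-\hat r\|\le\omega$ on it. There $\tau_j=\epsilon+o(1)$ and $\epsilon\mu_j\le2+\|\xi_j\|$. Thus (5) gives $Q\le\epsilon+o(1)$, and
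$$\epsilon\bar\mu\ge\max\{\epsilon^2,\epsilon\rho/2\}-o(1)\ge1/3-o(1).$$
For fixed $a>0$ we have $\langle u_j,P_a\widehat\theta\rangle\ge\nu(\{0\})-o(1)$. Testing (4) against $P_a\widehat\theta$ and taking limits gives $\nu(\{0\})/3\le\sqrt a$. This is false for small $a$.

**Sufficiency.** Put $k_0=n-\operatorname{rank}A$, so that $\rho^2\sim\sigma^2\chi^2_{k_0}/n$. By Markov's inequality, (F4) and a union bound, the event
$$j\rho^2\le Ck_0\sum_{i\le j}b_i^2\qquad\text{for all }j\le\operatorname{rank}A\tag{16}$$
has probability arbitrarily close to one for large $C$, uniformly in the model. It is automatic when $\sigma=0$.

It therefore suffices to prove $D_\infty\to0$ in conditional probability along Gram data satisfying (16), $\Gamma\to0$ and $\omega:=\eta(\|A\|^2+1)\to0$. We may assume that either $\rho\to0$ or $\rho$ is bounded below. With $K=\Gamma^{-1/2}\to\infty$,
$$\|P_K\widehat\theta\|\le(1+K)\Gamma\to0,\qquad\|AP_K\widehat\theta\|\le\sqrt K(1+K)\Gamma\to0.\tag{17}$$
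Put $L=\widehat R(\cdot,\epsilon)/2$. Since $\min L\le L(\widehat\theta)\le\rho^2/2+1$, every $\theta$ satisfies
$$\|A(\theta-\widehat\theta)\|^2\le2+2\big(L(\theta)-\min L\big).\tag{18}$$

*Step 1: near-minimizers are close to $\widehat\theta$.* We show the following on events of probability tending to one. Every sequence $\theta$ in the row space with $L(\theta)\le\min L+o(1)$ has $e:=\theta-\widehat\theta\to0$.

By (18), $\|Ae\|\le2$ eventually, so $(I-P_K)e\to0$. With (17), this gives $\|\theta\|^2=1+\|e\|^2+o(1+\|e\|)$. It is thus enough to show $\limsup\|\theta\|\le1$. If $\rho\to0$, this follows from $\epsilon\to1$ and $\epsilon^2\|\theta\|^2\le2L(\theta)\le(\rho+\epsilon)^2+o(1)$.

Now let $\rho$ be bounded below. Split the column space of $A$ into $V$ and $V'$, spanned by the left singular vectors with squared singular values above $K$ and at most $K$, respectively. Put
$$\ell(w)=\tfrac12\|w\|^2+\epsilon m(w)+\tfrac12\epsilon^2,$$
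and let $\zeta^*$ minimize $\ell(\hat r+\zeta)$ over $\zeta\in V$. There is $z^*\in\partial m(\hat r+\zeta^*)$ with $\zeta^*+\epsilon\Pi_Vz^*=0$. Choose the one of least norm. Then $\|\zeta^*\|\le\|z^*\|\le1$, and $z^*$ depends only on $(V,\hat r)$.

Let $j=\dim V'$. Given $(V,\hat r)$, the space $V'$ is a uniformly random subspace of $(V+\mathbb R\hat r)^\perp$, which has dimension $j+k_0-1$. By (16) and (17),
$$\mathbb E\|\Pi_{V'}z^*\|^2\le j/k_0\le C\|AP_K\widehat\theta\|^2/\rho^2\to0 .$$
We may thus assume that $\|\Pi_{V'}z^*\|\to0$ and $m(\hat r)\ge\rho/2$.

The subgradient $\hat r+\zeta^*+\epsilon z^*$ of $\ell$ is orthogonal to $V$, and its component in $V'$ tends to zero. By convexity,
$$\ell(\hat r-Ae)\ge\ell(\hat r+\zeta^*)-o(1)\ge L(\widehat\theta-A^+\zeta^*)-o(1)\ge L(\theta)-o(1).$$
The middle step uses $\|A^+\zeta^*\|\le K^{-1/2}$ and $\epsilon m(\hat r+\zeta^*)\le2$. On the other hand, when $\|\theta\|\ge1$,
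$$L(\theta)-\ell(\hat r-Ae)\ge(\|\theta\|-1)\big(\epsilon m(\hat r-Ae)+\epsilon^2\big).$$
The last factor is at least $\max\{\epsilon^2,(1-\epsilon^2)/2-2\epsilon\}$, which is bounded below. So $\limsup\|\theta\|\le1$.

*Step 2: the iterates cannot leave a small ball.* Let $\theta^*$ be a minimizer of $L$ in the row space. By Step 1, $\theta^*-\widehat\theta\to0$. Fix $a\in(0,1/4)$. Step 1 also gives $c_a>0$ such that, for large $n$, $L-\min L\ge c_a$ at all points of the row space at distance at least $a$ from $\theta^*$.

Suppose $\|\psi_k-\theta^*\|\le2a$. The subgradient $\nabla_k$ used in (1) satisfies
$$\|\nabla_k\|\le(\|A\|+1)\big(\|A(\psi_k-\widehat\theta)\|+2\big).$$
Hence the step has length $O(\omega)$. By convexity and (18),
$$\|\psi_{k+1}-\theta^*\|^2\le\|\psi_k-\theta^*\|^2-\eta(2-C\omega)\big(L(\psi_k)-\min L\big)+C\eta\omega .$$
For large $n$, the distance to $\theta^*$ therefore does not increase when it lies in $[a,2a]$. So the iterates never leave the ball of radius $2a$ around $\theta^*$ once they enter it.

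*Step 3: they enter the ball together with the clean iterates.* Choose $t>0$ with $t+4\sqrt t=a$, and put $T=\lceil t/\eta\rceil$. Lemmas 1 and 2(a) give
$$D_T\le\eta T\epsilon\rho+4\epsilon\sqrt{\eta T}\le a+o(1).$$
For $k\ge T$ we have $\|\phi_k-\widehat\theta\|\le\|P_K\widehat\theta\|+e^{-tK}\to0$. So $\psi_T$ lies in the ball, and $D_\infty\le2a+o(1)$. Since $a$ is arbitrary, Theorem 3 follows. ∎

*Proof of Corollary 1.* Here $\rho=0$ and $\lambda=\epsilon^2$. Work in an eigenbasis of $\Sigma$, without normalizing. The following statements hold with probability tending to one.

Applying (F1) to the first $2n$ columns gives $s^2\ge cn^{-\alpha}$. Hence $\|\widehat\theta\|^2\le\|b\|^2/s^2\le Cn^\alpha$.

The columns after the first $\lfloor n/2\rfloor$ have total squared norm $O(n^{1-\alpha})$. By interlacing, at least $n/4$ nonzero eigenvalues of $A^\top A$ are at most $Cn^{-\alpha}$. By (F4), they contribute at least $cn^\alpha$ to $\|\widehat\theta\|^2$.

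Therefore $\|\widehat\theta_\lambda-\widehat\theta\|/\|\widehat\theta\|\asymp\min\{1,\epsilon^2n^\alpha\}$, and Theorem 3 applies. ∎

### A.5 Proposition 1

Let $p'$ be the conjugate exponent and $N(\theta)=d^{1/p-1/2}\|\theta\|_{p'}$. Then $\|\theta\|_1/\sqrt d\le N(\theta)\le\|\theta\|$. The update is (1) with $\Delta=-\tilde\epsilon zu^\top$ and $u\in\partial N(\theta)$, so $\|u\|\le1$. Hence (4) and (5) hold with $\tilde\epsilon$ in place of $\epsilon$ and with $\tau_j=\tilde\epsilon N(\psi_j)$.

Since $d\le n$, the row space is all of $\mathbb R^d$. The proof of Lemma 2(b) for $\tilde\epsilon\le s/2$ is therefore unchanged. If $\tilde\epsilon/\epsilon^*\to0$, this case occurs with probability tending to one, and Section A.2 gives $D_\infty/S\to0$.

For the converse, the lower bound in Section A.2 depends on the attack only through Theorem 2. We repeat Section A.3 with failure probability $1/d$ in place of $1/n$, conditioning on $\mathcal G$ only up to rotations of $\mathbb R^d$. Then $(A,b)=(UA_0O^\top,Ub_0)$ with $U$ and $O$ independent Haar matrices.

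Let $\alpha\in[1/2,1]$ be the mean of $N$ on the unit sphere. By (F3) for $O$ and a net, outside probability $o(1/d)$ we have $N=\alpha\|\cdot\|+o(1)$ uniformly on each of the sets used below.

In Case 1, use the points $\phi_j$ and $\phi_j-v/2$. By Lemma 1 they lie on two curves of length at most one. We obtain $\tilde\epsilon/5\le\tau_j\le2\tilde\epsilon$. Since $\|\phi_j\|^2-\|\phi_j-v/2\|^2\ge\|v\|^2/4$,
$$\langle u_j,v\rangle\ge2\big(N(\psi_j)-N(\psi_j-v/2)\big)\ge\alpha\|v\|^2/4-o(1).$$
These bounds give the same contradiction.

In Case 2, use the ball of radius 2 in $\mathbb R\phi+W$, and set $\tau=\tilde\epsilon\alpha\|\phi\|$. For unit $v\in W$, apply the subgradient inequality for $N$ at $\psi_j=\phi+o(1)$ to the points $\phi\pm av$. As $a>0$ is arbitrary,
$$\langle u_j,v\rangle=\alpha\,\frac{\langle\phi,v\rangle}{\|\phi\|}+o(1).$$
Both terms of (13) thus acquire the factor $\alpha$, which cancels. The remaining steps use only $\|u_j\|\le1$ and $\tau_j=(1+o(1))\tau$, so they are unchanged.

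Hence the lower bound in (6) holds with $\tilde\epsilon$ in place of $\epsilon$, which proves the converse. ∎
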